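# Simplicity and Likelihood without Solvability

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gilboa and Schmeidler derived the ranking of theories by log-likelihood plus a fixed complexity term from five axioms. The fifth, solvability, demands exact ties, and in finite models it fails for almost every likelihood matrix. Keeping the other four axioms, including diversity, we replace it by two conditions that are necessary and sufficient for the representation to exist and be unique. If every theory has a rival against which evidence does not come in multiples of a fixed unit, it suffices to examine five theories at a time. Five is optimal, and in general no finite number suffices. Finally, the four remaining axioms alone yield the representation up to ties in three cases: with finitely many types of observation and uncountably many theories; when the theories include a continuous one-parameter family; and for almost every finite likelihood matrix with at least three theories.

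## 1 Introduction

A reasoner who chooses among theories has to weigh how well each fits the data against how complicated it is. The criteria of Akaike (1974) and Rissanen (1978) do so by subtracting a penalty from the log-likelihood. Gilboa and Schmeidler (2010, henceforth GS) asked what justifies this additive form. Their reasoner has a ranking $\succsim_I$ of theories for each database $I$, where $I(x)$ counts the observations of type $x$. From five axioms they obtain essentially unique numbers $v(a,x)$ and $w(a)$ such that theories are ranked by the score

$$S_w(a,I)=w(a)+\sum_x I(x)v(a,x).$$

The sum plays the role of a log-likelihood, and $-w(a)$ that of the complexity of $a$.

Three of the axioms are necessary for this formula. The other two, diversity and solvability, are richness assumptions. Solvability says that any database can be extended so as to leave any three theories exactly tied. This excludes very ordinary problems. Suppose that a coin shows heads with probability $1/2$ or $1/3$. No nonempty sample is equally likely under the two theories, so a tie, once left, never recurs. Hence solvability fails, whatever the penalties. For the same reason, in a finite model it confines $v$ to a set of measure zero. GS show that it cannot simply be deleted, and they ask for weakenings of their richness assumptions.

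This paper answers that question for solvability. Diversity is maintained throughout. There are three results.

First, we find the exact replacement. Given the other axioms, two conditions on the comparisons that can be inferred from the rankings are equivalent to the conclusion of the GS theorem, for arbitrary sets of theories and observations. The first condition alone characterizes existence if there are countably many theories or finitely many types of observation.

Second, we determine how many theories that condition has to involve. Call a pair of theories *coarse* if its log-likelihood ratios are integer multiples of a single number, and *fine* otherwise. Three theories suffice if some theory forms, with each of the others, a pair that is fine or is tied at some database. This case contains the GS theorem. Five suffice if every theory belongs to some fine pair. Both numbers are optimal, and when all pairs are coarse there is no bound.

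Third, we show that solvability often needs no replacement, except to regulate ties. The other four axioms already determine a complexity measure whose scores never reverse a strict ranking. This is so when there are finitely many types of observation and uncountably many theories, when the theories include a continuous one-parameter family, and for almost every finite matrix with at least three rows. Nothing is assumed about how complexity varies from one theory to another.

Like GS, we obtain the matrix $v$ from the theorem of Gilboa and Schmeidler (2003). The new work concerns the vector $w$. Section 2 presents the model and the results, and Section 3 discusses them and the related literature. The appendix contains proofs and counter-examples.

## 2 Model and Results

Let $\mathbb X$ be a set of types of observation and $\mathbb A$ a set of at least two theories. A *database* is a finitely supported function $I:\mathbb X\to\mathbb Z_+$, and $\mathbb D$ is the set of databases. A *weighted database* is a finitely supported function $P:\mathbb X\to\mathbb Q_+$. The primitive is a family $\{\succsim_I\}_{I\in\mathbb D}$ of binary relations on $\mathbb A$. No rankings are assumed for weighted databases.

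The axioms of GS are the following. We use the names and numbering of their September 2007 version.

**A1 Order.** Each $\succsim_I$ is complete and transitive.

**A2 Re-Grouping.** If $I+J=K+L$, then $a\succsim_I b$, $a\succsim_J b$, $b\succsim_K a$ and $b\succ_L a$ cannot all hold.

**A3 Archimedean Axiom.** If $b\succ_J a$ and $a\succsim_{J+I}b$, then for each $K$ there is $l$ with $a\succ_{K+lI}b$.

**A4 Diversity.** For each $J$, each strict ordering of at most four theories is induced by $\succsim_I$ for some $I\ge J$.

**A5 Solvability.** For all $a,b,c$ and $J$ there is $I\ge J$ with $a\sim_I b\sim_I c$.

A *representation* consists of $v:\mathbb A\times\mathbb X\to\mathbb R$ and $w:\mathbb A\to\mathbb R$ such that, for all $a,b,I$,

$$a\succsim_I b\iff S_w(a,I)\ge S_w(b,I).\tag{1}$$

It is *unique* if every representation has the form $(\lambda v+\beta,\lambda w+\delta)$, where $\lambda>0$, the matrix $\beta$ has identical rows, and $\delta$ is a constant. The GS theorem states that A1–A5 imply a unique representation.

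To formulate the new conditions we derive three relations from the rankings.

Write $a\succ'_I b$, read "$I$ is evidence for $a$ against $b$", if $b\succ_J a$ and $a\succsim_{J+I}b$ for some $J$.

For weighted databases, write $P\rhd_{ab}Q$, read "$P$ favors $a$ against $b$ more than $Q$ does", if there are an integer $k\ge1$ and $K\in\mathbb D$ such that $kP,kQ\in\mathbb D$, $a\succ'_{kP+K}b$ and $b\succ'_{kQ+K}a$.

The *inferred comparisons* $\{\succsim^*_P\}$ are the smallest family of relations, indexed by weighted databases, that obeys three rules:

- $a\succsim_I b$ implies $a\succsim^*_I b$;
- each $\succsim^*_P$ is transitive;
- $a\succsim^*_P b$ implies $a\succsim^*_Q b$, unless $P\rhd_{ab}Q$.

**A6 Robustness.** If $a\succ_I b$, there is a weighted database $P$ such that $I\rhd_{ab}P$ and $b\succsim^*_P a$ fails.

**A7 Determinacy.** If $P\rhd_{ab}Q$, then $a\succsim^*_P b$ or $b\succsim^*_Q a$.

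Robustness says that a strict ranking cannot be contradicted by inference, even when its supporting evidence is slightly weakened. Determinacy says that inference leaves a pair undecided at no more than one level of evidence.

**Theorem 1.** *Assume A4.*

*(i) The rankings have a unique representation if and only if they satisfy A1–A3, A6 and A7.*

*(ii) If $\mathbb A$ is finite or countable, or $\mathbb X$ is finite, they have a representation if and only if they satisfy A1–A3 and A6.*

Part (ii) can fail when $\mathbb A$ is uncountable and $\mathbb X$ is countably infinite (Example 4).

For a matrix $v$ put $v_{ab}(x)=v(a,x)-v(b,x)$ and $v_{ab}(P)=\sum_xP(x)v_{ab}(x)$. Lemma 1 shows that A1–A4 determine, up to the transformations $\lambda v+\beta$, an *evidence matrix* $v$ such that $a\succ'_I b$ if and only if $v_{ab}(I)>0$. A pair of distinct theories is *coarse* if $v_{ab}$ is a real multiple of an integer-valued function, and *fine* otherwise. It is *tied* if $a\sim_I b$ for at least one $I$.

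Let **A6($n$)** require A6 of the restriction of the rankings to each set of at most $n$ theories, with inferences confined to that set.

**Theorem 2.** *Assume A1–A4.*

*(i) Suppose that there is a theory $o$ such that every pair $\{o,a\}$, $a\ne o$, is fine or tied. (This holds under A5, and also whenever $\mathbb X$ is finite and $\mathbb A$ is uncountable.) Then a representation exists if and only if A6(3) holds, and it is unique.*

*(ii) Suppose that every theory belongs to a fine pair. Then a representation exists if and only if A6(5) holds, and it is unique.*

*(iii) Suppose that $\mathbb A$ is finite and some pair is fine. Then a representation exists if and only if A6(5) holds.*

*The numbers 3 and 5 cannot be lowered. Moreover, for every $n\ge4$ there are rankings of $n$ theories, with $\mathbb X$ finite and all pairs coarse, that satisfy A1–A4 and A6($n-1$) and have no representation.*

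The last result adds no axiom to A1–A4. A supplementary statement refers to **A3′**, the version of A3 whose conclusion is also required when $b\succsim_J a$ and $a\succ_{J+I}b$. This version, too, is necessary for (1).

**Theorem 3.** *Assume A1–A4, let $v$ be the evidence matrix, and suppose that one of the following holds.*

*(a) $\mathbb X$ is finite and, for some theory $o$, a bounded subset of $\mathbb R^{\mathbb X}$ contains $v_{oc}$ for infinitely many $c$. (For finite $\mathbb X$ this is automatic if $\mathbb A$ is uncountable.)*

*(b) There are distinct theories $c_\tau$, $\tau\in[0,1]$, such that $v_{c_0c_\tau}(x)$ is continuous in $\tau$ for each $x$.*

*(c) $|\mathbb A|\ge3$, and there is a theory $o$ such that, for all distinct $a,b\ne o$, no combination $sv_{ab}+tv_{ao}$ with real $(s,t)\ne0$ is integer-valued. (For finite $\mathbb A$ and $\mathbb X$ this excludes only a null set of evidence matrices.)*

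*Then there is $w$, unique up to an additive constant, such that for all $a,b,I$,*

$$a\succ_I b\ \Longrightarrow\ S_w(a,I)\ge S_w(b,I).\tag{2}$$

*Furthermore, $S_w(a,I)>S_w(b,I)$ implies $a\succ_I b$ for every fine pair, and for every pair if A3′ holds. If all pairs are fine, as they are in case (c), then $(v,w)$ is a representation if and only if A6(2) holds.*

## 3 Discussion

### 3.1 The Axioms

Under A1–A4, each pair of theories has a threshold of evidence at which its ranking switches. Solvability serves three purposes. It locates each threshold exactly, it makes the thresholds add up across pairs, and it controls the ranking at the threshold itself. Determinacy takes over the first task and robustness the other two.

In general, robustness refers to inferences through arbitrarily many theories. This is unavoidable. By the last part of Theorem 2, no test that inspects a bounded number of theories at a time can decide representability, even under A1–A4.

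In typical cases much less is needed. For a fine pair, A6(2) is a plain continuity requirement: if $a\succ_I b$, then $a\succsim_J b$ for some database $J$ with $I\rhd_{ab}J$. Thus, for almost every finite evidence matrix, this requirement is all that separates A1–A4 from (1).

### 3.2 The Measurement of Complexity

Theorem 3 rests on the use of a third theory as a yardstick. Suppose that further data can move $c$ freely relative to $a$, while barely affecting the evidence between $a$ and $b$. Transitivity then forces the threshold between $a$ and $b$ to match the difference of their thresholds against $c$. The only obstacle is an arithmetic relation among the likelihoods. Under (a) or (b), some theory escapes such relations, exactly or to any desired accuracy. A rich set of theories thus substitutes for a rich set of ties.

The qualification about ties is needed. A reasoner may rank by the scores and resolve equal scores by a fixed order without violating A1–A4.

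### 3.3 Related Representation Results

Necessary and sufficient conditions for general additive representations are known. Scott (1964) treats finite systems, and Jaffray (1974) and Fishburn (1992) treat infinite ones. Since (1) is a system of linear inequalities, that approach applies here too. It yields cancellation and Archimedean conditions on arbitrary finite collections of comparisons. Theorem 1 instead keeps the GS axioms and isolates what they lack. The bounds in Theorem 2 and the redundancy in Theorem 3 depend on the arithmetic of this particular model.

The closure of observed comparisons under inference is a standard device of revealed preference (Richter, 1966). The construction of a potential from path lengths goes back to Rockafellar (1966) and Afriat (1967). Examples whose proper parts are all representable were used by Scott and Suppes (1958) to rule out finite tests.

Azrieli (2011) obtains an affine representation for rankings indexed by the points of a Euclidean policy space, where the problem of integer data does not arise. O'Callaghan (2021) weakens diversity in the model without a complexity term, at the price of a prudence axiom. Wang, Gilboa and Minardi (2024) axiomatize the selection of likelihood regions. We do not weaken diversity here.

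## 4 Appendix: Proofs and Related Analysis

### 4.1 Basic results

A matrix is *diversified* if no row is dominated by an affine combination of at most three other rows. By the separation theorem this is equivalent to:

**(D)** For distinct $a_0,\dots,a_r$ with $r\le3$, every point of $\mathbb R^r$ is a nonnegative combination of the vectors $(v_{a_0a_1}(x),\dots,v_{a_0a_r}(x))$, $x\in\mathbb X$.

In particular, any four or fewer rows are affinely independent.

**Theorem A** (Gilboa and Schmeidler, 2003). *Let $\{\succsim'_I\}_{I\in\mathbb D}$ be weak orders on $\mathbb A$ such that:*

- *$a\succsim'_I b$ and $a\succsim'_J b$ imply $a\succsim'_{I+J}b$, strictly if $a\succ'_I b$;*
- *if $a\succ'_I b$, then for each $J$ there is $l$ with $a\succ'_{lI+J}b$;*
- *every strict ordering of at most four theories is induced by some $\succsim'_I$.*

*Then there is a diversified $v$ such that $a\succsim'_I b$ if and only if $v_{ab}(I)\ge0$. The matrices satisfying this equivalence are exactly the $\lambda v+\beta$, with $\lambda>0$ and $\beta$ having identical rows.*

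We also use classical facts about closed subgroups (Bourbaki, 1966, Chapter VII, §1). A nonzero closed subgroup of $\mathbb R$ is $\mathbb R$ or $g\mathbb Z$. A closed subgroup $H$ spanning $\mathbb R^2$ is the plane, a union of equally spaced parallel lines, or a lattice. By Kronecker's theorem, $y\in H$ if and only if $\xi\cdot y\in\mathbb Z$ for every $\xi$ such that $\xi\cdot H\subset\mathbb Z$.

### 4.2 Proof of Theorem 1

A1–A3 follow at once from (1), so we assume A1–A4 in Sections 4.2–4.4. We first construct $v$, then a threshold for each pair, and finally $w$.

#### 4.2.1 Step 1: The evidence matrix

The reduction to Theorem A is due to GS. Their 2007 version defines evidence by the pattern $b\succsim_J a$, $a\succ_{J+I}b$. Without A5 this is not equivalent to our definition, because data may break a tie and yet never overturn a strict ranking. We therefore give the argument in full.

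**Lemma 1.**

(i) If $a\succ'_I b$ and $a\succsim_K b$, then $a\succ_{K+I}b$.

(ii) There is a diversified $v$ such that $a\succ'_I b$ if and only if $v_{ab}(I)>0$.

(iii) If $a\succ_K b$ and $v_{ab}(I)\ge0$, then $a\succ_{K+I}b$.

(iv) The matrix of any representation has the form $\lambda v+\beta$.

**Proof.** (i) Take $J$ with $b\succ_J a$ and $a\succsim_{J+I}b$. If $b\succsim_{K+I}a$, the identity $K+(J+I)=(K+I)+J$ contradicts A2. Together with A3, this gives

$$a\succ'_I b\ \Longrightarrow\ \text{for every }K,\ a\succ_{K+lI}b\text{ for all large }l.\tag{3}$$

(ii), (iii) By (3), $\succ'_I$ is asymmetric. Let $a\succsim'_I b$ mean that $b\succ'_I a$ fails. This relation is complete and has strict part $\succ'_I$. By definition,

$$a\succsim'_I b\iff\text{for every }K,\ a\succ_K b\text{ implies }a\succ_{K+I}b.\tag{4}$$

We check the hypotheses of Theorem A.

For transitivity, let $a\succsim'_I b\succsim'_I c$ with $a,b,c$ distinct, and choose $K$ with $a\succ_K b\succ_K c$. By (4), $a\succ_{K+lI}c$ for all $l$. So (3) excludes $c\succ'_I a$.

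The weak combination property follows from (4). For the strict one, let $a\succ'_I b$ and $a\succsim'_J b$, and choose $K$ with $b\succ_K a$. By (3) and (4), $a\succ_{K+lI+lJ}b$ for large $l$. Hence (4) excludes $b\succsim'_{I+J}a$.

If $a\succ'_I b$ and $J$ is arbitrary, the same $K$ and (3) give $a\succ_{K+J+lI}b$ for large $l$. Thus $a\succ'_{J+lI}b$.

Finally, given an ordering of at most four theories, use A4 to find $J$ inducing its reverse and $K\ge J$ inducing it. Then $\succsim'_{K-J}$ induces it.

Theorem A now gives (ii), and (4) gives (iii).

(iv) Let $(u,y)$ be a representation. Clearly $a\succ'_I b$ implies $u_{ab}(I)>0$. Conversely, if $u_{ab}(I)>0$, repeated addition of $I$ overturns $b\succ_K a$, so $a\succ'_I b$. Apply the uniqueness part of Theorem A. □

Fix $v$ from now on. By (iv), every representation can be normalized to have matrix $v$, and uniqueness means that $w$ is then determined up to a constant. The same holds on each set of two or more theories, since the restricted rankings inherit A1–A4 and $\succ'$.

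#### 4.2.2 Step 2: Thresholds for pairs

For distinct $a,b,c$, let $G_{ab}$ be the closure of $v_{ab}(\mathbb D)$, and let $H_{abc}$ be the closure of $\{(v_{ab}(I),v_{ac}(I)):I\in\mathbb D\}$.

**Lemma 2.** $G_{ab}$ and $H_{abc}$ are groups. Hence $v_{ab}(\mathbb D)$ is dense in $\mathbb R$ for a fine pair, and equals $g\mathbb Z$ with $g>0$ for a coarse pair. The corresponding images of the weighted databases are dense in $\mathbb R$ and $\mathbb R^2$.

**Proof.** Both sets are closed under addition. Let $u$ be the image of a database. By (D), $-u=\sum_ir_iu_i$, where $r_i\ge0$ and the $u_i$ are images of single observations. Dirichlet's approximation theorem gives integers $k\ge1$ and $n_i\ge0$ with all $|n_i-kr_i|$ as small as desired. The point

$$(k-1)u+\sum_in_iu_i=-u+\sum_i(n_i-kr_i)u_i$$

is the image of a database. So $-u$ lies in the closure, which is therefore a group. The last assertion follows from (D). □

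For $a\ne b$ define the *threshold*

$$\theta_{ab}=\inf\{v_{ab}(I):a\succsim_I b\},$$

and put $\theta_{aa}=0$.

**Lemma 3.** Let $a\ne b$.

(i) If $a\succsim_J b$ and $v_{ab}(I)>v_{ab}(J)$, then $a\succ_I b$.

(ii) $\theta_{ab}$ is finite. If $v_{ab}(I)>\theta_{ab}$ then $a\succ_I b$, and if $v_{ab}(I)<\theta_{ab}$ then $b\succ_I a$.

(iii) $\theta_{ab}+\theta_{ba}\ge0$, with equality if the pair is fine or tied.

(iv) $P\rhd_{ab}Q$ if and only if $v_{ab}(P)>v_{ab}(Q)$.

**Proof.** (i) Suppose that $b\succsim_I a$. By Lemma 2 there is a database $N\ge I+J$ with $|v_{ab}(N)|<v_{ab}(I)-v_{ab}(J)$. Then $N+I-J$ is evidence for $a$, and $N+J-I$ is evidence for $b$. Lemma 1(i) gives $a\succ_{I+N}b$ and $b\succ_{J+N}a$. Since $J+(I+N)=I+(J+N)$, this contradicts A2.

(ii) By A4 both strict rankings of the pair occur. The claims follow from (i) and the definition of $\theta_{ab}$.

(iii) By (i), $a\succsim_J b$ and $b\succsim_I a$ imply $v_{ab}(J)+v_{ba}(I)\ge0$. This gives the inequality, and a tie gives equality. By completeness, $v_{ab}(\mathbb D)$ misses the open interval $(-\theta_{ba},\theta_{ab})$. For a fine pair that interval must be empty.

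(iv) The definition asks for $k$ and $K$ with $-kv_{ab}(P)<v_{ab}(K)<-kv_{ab}(Q)$. This forces $v_{ab}(P)>v_{ab}(Q)$. Conversely, given that inequality, Lemma 2 supplies $K$ once the common denominator $k$ is large enough. □

Call $w$ *admissible* if $a\succsim_I b$ always implies $S_w(a,I)\ge S_w(b,I)$. Equivalently, $w(b)-w(a)\le\theta_{ab}$ for all $a,b$. By Lemma 3(iii), every admissible $w$ satisfies

$$w(b)-w(a)=\theta_{ab}\quad\text{whenever }\{a,b\}\text{ is fine or tied.}\tag{5}$$

Call an admissible $w$ *strict at $b$* if $a\succ_I b$ implies $S_w(a,I)>S_w(b,I)$ for all $a$ and $I$. Then $(v,w)$ is a representation exactly when $w$ is admissible and strict at every theory.

#### 4.2.3 Step 3: The vector $w$

**Lemma 4.** A6 holds if and only if for each $b$ there is an admissible $w_b$ that is strict at $b$. Given A6, A7 holds if and only if all admissible vectors differ by constants.

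**Proof.** For admissible $w$, the relations "$S_w(a,P)\ge S_w(b,P)$" obey the three rules of inference. Therefore

$$a\succsim^*_P b\ \Longrightarrow\ v_{ab}(P)\ge w(b)-w(a).\tag{6}$$

Suppose that the vectors $w_b$ exist, and let $a\succ_I b$. Choose $P$ with $w_b(b)-w_b(a)<v_{ab}(P)<v_{ab}(I)$. By (6), $b\succsim^*_P a$ fails. This proves A6.

Conversely, assume A6. Put $e(a,a)=0$ and, for $a\ne b$,

$$e(a,b)=\inf\{v_{ab}(P):a\succsim^*_P b\}\le\theta_{ab}.$$

By the third rule, $v_{ab}(P)>e(a,b)$ implies $a\succsim^*_P b$. By A4 and A6, $a\succsim^*_P b$ fails for some $P$. Hence $e(a,b)$ is finite.

Let $a,b,c$ be distinct. By Lemma 2, there is $P$ at which $v_{ab}$ and $v_{bc}$ exceed $e(a,b)$ and $e(b,c)$ by arbitrarily little. Transitivity gives $a\succsim^*_P c$, and so

$$e(a,c)\le e(a,b)+e(b,c).$$

Also $e(a,b)+e(b,a)\ge0$. If there is a third theory $c$, this follows from $e(a,c)\le e(a,b)+e(b,a)+e(a,c)$. If there is none, it follows from (6), since $w(b)-w(a)=\theta_{ab}$ then defines an admissible vector. Thus $e$ satisfies the triangle inequality for all triples, and $w_b=e(b,\cdot)$ is admissible.

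If $a\succ_I b$, the weighted database $P$ supplied by A6 satisfies

$$v_{ab}(I)>v_{ab}(P)\ge-e(b,a)=w_b(b)-w_b(a).$$

So $w_b$ is strict at $b$.

By (6), every admissible $w$ satisfies $-e(b,a)\le w(b)-w(a)\le e(a,b)$, and the two ends are attained by $w_b$ and $w_a$. Hence all admissible vectors differ by constants if and only if $e(a,b)+e(b,a)=0$ for all pairs. If this sum is zero and $P\rhd_{ab}Q$, then $v_{ab}(P)>e(a,b)$ or $v_{ba}(Q)>e(b,a)$, which gives A7. If it is positive, any $P,Q$ with $-e(b,a)<v_{ab}(Q)<v_{ab}(P)<e(a,b)$ violate A7. □

We now prove part (i) of Theorem 1. Under A6 and A7, the vectors $w_b$ coincide up to constants. Any one of them is therefore strict at every theory and gives a representation, which is unique.

Conversely, let $(v,w)$ be a unique representation. Lemma 4 gives A6. If $w'$ is admissible, then $(w+w')/2$ is admissible and strict at every theory. By uniqueness, $w'-w$ is constant, so A7 holds.

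In part (ii), necessity again follows from Lemma 4. Assume A6. If $\mathbb A$ is finite or countable, fix $o$ and normalize $w_b(o)=0$, so that $-\theta_{ao}\le w_b(a)\le\theta_{oa}$. Take positive weights $\lambda_b$ with sum one. Then $\sum_b\lambda_bw_b$ converges pointwise, is admissible, and is strict at every theory.

Suppose instead that $\mathbb X$ is finite and $\mathbb A$ is uncountable. By affine independence, distinct pairs have non-parallel vectors $v_{ab}$. Since $\mathbb Z^{\mathbb X}$ is countable, only countably many pairs are coarse. Hence some theory $o$ belongs to no coarse pair. By (5), all admissible vectors differ by constants, and part (i) applies. □

### 4.3 Proof of Theorem 2

By Theorem 1(ii), A6($n$) holds if and only if every set of at most $n$ theories has a representation. This gives necessity in all parts. The sharpness claims are proved in Section 4.5.

**Part (i).** Put $w(a)=\theta_{oa}$. By (5), a representation of $\{o,a,b\}$ agrees with $w$ up to a constant. So $w$ represents every pair, and (5) also gives uniqueness. The existence of $o$ for finite $\mathbb X$ and uncountable $\mathbb A$ was shown at the end of Section 4.2. □

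Let us verify that this contains the GS theorem. Under A5 every pair is tied, and by Lemma 3 every tie occurs at the threshold. If $a\succ_J b$ and $v_{ab}(J)=\theta_{ab}$, then A5 gives a tie at some $L\ge J$. But $v_{ab}(L-J)=0$, contrary to Lemma 1(iii). So every database at the threshold is a tie. Consequently, if three theories are tied at $I$, the vector $w(a)=-\sum_xI(x)v(a,x)$ represents them. Thus A6(3) holds.

The other parts depend on the following lemma.

**Lemma 5.** If $\{a,b\}$ is fine, there is at most one $c\notin\{a,b\}$ such that $\{a,c\}$ and $\{b,c\}$ are both coarse.

**Proof.** Suppose that $c$ and $d$ are two such theories. Write $v_{ac}=s_1z_1$, $v_{cb}=s_2z_2$, $v_{ad}=s_3z_3$ and $v_{db}=s_4z_4$, with $s_i>0$ and $z_i$ integer-valued. Then

$$v_{ab}=s_1z_1+s_2z_2=s_3z_3+s_4z_4.$$

Since $\{a,b\}$ is fine, $s_1/s_2$ is irrational. So there is a $\mathbb Q$-linear functional $\varphi$ on the rational span of the $s_i$ with $\varphi(s_1)=1$ and $\varphi(s_2)=0$. Applying it at each $x$ gives $z_1=\varphi(s_3)z_3+\varphi(s_4)z_4$. Hence $v_{ac}$ lies in the span of $v_{ad}$ and $v_{db}$, contradicting the affine independence of four rows. □

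**Part (ii).** Let $\Gamma$ be the graph on $\mathbb A$ whose edges are the fine pairs. By Lemma 5, any two disjoint edges are joined by an edge. This has two consequences. A chordless cycle has at most five vertices. And, since no vertex is isolated, any two theories are joined by a path with at most four vertices.

On the edges of $\Gamma$ we have $\theta_{ab}=-\theta_{ba}$. By A6(5) and (5), the thresholds sum to zero around each chordless cycle. Splitting cycles along chords shows that they sum to zero around every cycle. Hence there is $w$, unique up to a constant, with $w(b)-w(a)=\theta_{ab}$ on every edge.

Given any $a,b$, take a path with at most four vertices joining them. These vertices have a representation, which by (5) agrees with $w$ up to a constant. So $w$ represents $\{a,b\}$. Uniqueness follows from (5). □

**Part (iii).** By Lemma 5, $\Gamma$ has at most one isolated vertex. If there is none, part (ii) applies. Otherwise call it $c$, and let $w$ represent $\mathbb A\setminus\{c\}$ by part (ii).

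For $a\ne c$, the values of $w(c)$ for which $w$ represents $\{a,c\}$ form an interval $T_a$. Given $a,b\ne c$, a path with at most four vertices joins them. That path together with $c$ has a representation, which can be shifted to agree with $w$ on the path. Thus $T_a\cap T_b\ne\varnothing$. Finitely many pairwise intersecting intervals have a common point, and we take it as $w(c)$. □

### 4.4 Proof of Theorem 3

Let $a,b,c$ be distinct. Call $c$ an *$\varepsilon$-yardstick* for $(a,b)$ if for every $q\in\mathbb R$ there is a database $N$ with

$$0\le v_{ab}(N)<2\varepsilon\qquad\text{and}\qquad|v_{ac}(N)-q|<\varepsilon.$$

We first show that each of (a)–(c) implies the following property, and then derive the theorem from it.

**(Y)** For each finite $B\subset\mathbb A$ and $\varepsilon>0$, some theory $c$ is an $\varepsilon$-yardstick for all ordered pairs of distinct theories in $B\setminus\{c\}$.

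#### 4.4.1 Step 1: Existence of yardsticks

Call $c$ *free* for $(a,b)$ if $sv_{ab}+tv_{ac}$ is never integer-valued when $t\ne0$. In that case Kronecker's theorem gives $\{0\}\times\mathbb R\subset H_{abc}$, and so $H_{abc}=G_{ab}\times\mathbb R$. A free theory is then an $\varepsilon$-yardstick for every $\varepsilon$. Indeed, for a fine pair we approximate $(\varepsilon,q)$ by the image of a database. For a coarse pair we approximate $(0,q)$, and a close approximation has $v_{ab}(N)=0$.

**Case (c).** The theory $o$ is free for every pair that does not contain it, so (Y) holds.

For the claim about null sets, note that (D) forces $|\mathbb X|\ge3$ and makes $v_{ab},v_{ao}$ independent. If (c) fails for a given $o$, some nonzero $z\in\mathbb Z^{\mathbb X}$ therefore lies in the span of some $v_{ab},v_{ao}$. For each of the countably many choices of $z,a,b$, this confines $v$ to a proper algebraic set.

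**Case (b).** Fix $a\ne b$. For an integer $R\ge1$, let $Z_R$ be the set of $\tau$ such that $sv_{ab}+tv_{ac_\tau}$ is integer-valued for some $|s|\le R$ and $1/R\le|t|\le R$. Compactness and continuity show that $Z_R$ is closed. The union of the $Z_R$ is the set of $\tau$ for which $c_\tau$ is not free.

We claim that every nondegenerate interval $T\subset[0,1]$ contains a $\tau$ with $c_\tau$ free. Choose an interior point of $T$ with $c_\tau\notin\{a,b\}$, and then $x_1,x_2$ on which $v_{ab}$ and $v_{ac_\tau}$ are linearly independent. Shrink $T$ so that this independence holds throughout it.

The plane $\Pi_\tau$ spanned by $v_{ab}$ and $v_{ac_\tau}$ has a unique basis $f_\tau,h_\tau$ taking the values $(1,0)$ and $(0,1)$ on $(x_1,x_2)$. These functions are pointwise continuous in $\tau$. By affine independence, distinct $\tau$ give distinct planes. Hence, for some $x_3$, the continuous map $\tau\mapsto(f_\tau(x_3),h_\tau(x_3))$ is not constant on $T$, and so takes uncountably many values.

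Thus the restrictions of the $\Pi_\tau$ to $\{x_1,x_2,x_3\}$ form uncountably many planes in $\mathbb R^3$. If $c_\tau$ is not free, its restricted plane is spanned by the restriction of $v_{ab}$ and a vector of $\mathbb Z^3$. There are only countably many such planes, which proves the claim.

Each $Z_R$ is therefore nowhere dense. By Baire's theorem, some $c_\tau$ is free for all ordered pairs from $B$, and (Y) follows.

For case (a) we need a planar case of the classical flatness theorem.

**Lemma 6.** If a closed subgroup $H$ spans $\mathbb R^2$ and misses an open disc of radius $\varepsilon$, there is $\xi\ne0$ with $\|\xi\|\le1/\varepsilon$ and $\xi\cdot H\subset\mathbb Z$.

**Proof.** Either $H$ is a union of parallel lines, or it is a lattice. In the second case take a shortest nonzero $u\in H$ and consider the lines through points of $H$ parallel to $u$. In both cases let $h$ be the distance between adjacent lines.

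In the lattice case, points of $H$ lie at intervals $\|u\|$ on each line. A line adjacent to $\mathbb Ru$ thus contains a point of $H$ with squared norm at most $h^2+\|u\|^2/4$. By minimality, $\|u\|^2\le4h^2/3$. So every point of the plane is within $(h^2/4+\|u\|^2/4)^{1/2}<h$ of $H$.

In the first case every point is within $h/2$ of $H$. In either case $h\ge\varepsilon$, and we take $\xi$ normal to the lines, with length $1/h$. □

**Case (a).** Let $C$ be an infinite set of theories on which $v_{oc}$ is bounded. Fix $a\ne b$ and $\varepsilon$, and note that $v_{ac}$ is also bounded on $C$. It suffices to show that only finitely many $c\in C\setminus\{a,b\}$ fail to be $\varepsilon$-yardsticks for $(a,b)$.

Suppose that $\{a,b\}$ is fine and $c$ fails. Then $H_{abc}$ misses a square $(0,2\varepsilon)\times(q-\varepsilon,q+\varepsilon)$. Lemma 6 gives $(s,t)\ne0$, of norm at most $1/\varepsilon$, such that $z=sv_{ab}+tv_{ac}\in\mathbb Z^{\mathbb X}$. Fineness forces $t\ne0$, so $v_{ac}$ lies in the span of $v_{ab}$ and $z$. Boundedness leaves finitely many possibilities for $z$. By affine independence, each serves at most one $c$.

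Suppose that $\{a,b\}$ is coarse. The integer vectors $z$ with $v_{ab}\cdot z=0$ form a lattice $\Lambda$ spanning the hyperplane orthogonal to $v_{ab}$. The group $v_{ac}\cdot\Lambda$ is nonzero, and $\{0\}\times(v_{ac}\cdot\Lambda)\subset H_{abc}$. If $c$ fails, this group misses an open interval of length $2\varepsilon$. It therefore equals $\gamma_c\mathbb Z$ with $\gamma_c\ge2\varepsilon$.

On a fixed basis of $\Lambda$, the functional $v_{ac}/\gamma_c$ then takes bounded integer values, so there are finitely many possibilities. If two theories $c,d$ gave the same values, $v_{ac}/\gamma_c-v_{ad}/\gamma_d$ would be a multiple of $v_{ab}$, contradicting affine independence. This proves (Y).

#### 4.4.2 Step 2: From yardsticks to complexity

Call a comparison $a\succsim_J b$ *stable* if $a\succsim_{J+N}b$ for every database $N$ with $v_{ab}(N)\ge0$. Strict comparisons are stable by Lemma 1(iii). For $a\ne b$, let $\sigma_{ab}$ be the infimum of $v_{ab}(J)$ over stable comparisons $a\succsim_J b$. It is finite, and $\sigma_{ab}\ge\theta_{ab}$.

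Let $B,\varepsilon,c$ be as in (Y). We claim that, for distinct $a,b\in B$,

$$\theta_{ac}-\theta_{bc}\le\sigma_{ab}+4\varepsilon.\tag{7}$$

If $c\in\{a,b\}$, this follows from $\sigma_{ab}\ge\theta_{ab}$ and Lemma 3(iii). Otherwise take a stable comparison $a\succsim_J b$. The yardstick property gives $L=J+N$ with $0\le v_{ab}(N)<2\varepsilon$ and $\theta_{ac}-2\varepsilon<v_{ac}(L)<\theta_{ac}$. Then $c\succ_L a\succsim_L b$. By transitivity and Lemma 3(ii), $v_{bc}(L)\le\theta_{bc}$. Therefore

$$\theta_{ac}-2\varepsilon<v_{ab}(L)+v_{bc}(L)<v_{ab}(J)+2\varepsilon+\theta_{bc}.$$

Taking the infimum over $J$ proves (7).

Regard $\sigma_{ab}$ as the length of a step from $a$ to $b$. Summing (7) around a closed walk and letting $\varepsilon\to0$ shows that every closed walk has nonnegative length. Fix a theory $a_0$, and let $w(a)$ be the infimum of the lengths of walks from $a_0$ to $a$, with $w(a_0)=0$. For $a\ne a_0$ this infimum is at least $-\sigma_{aa_0}$, so it is finite. Moreover $w(b)-w(a)\le\sigma_{ab}$. Thus $S_w(a,J)\ge S_w(b,J)$ for every stable comparison, which proves (2).

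For uniqueness, let $w$ satisfy (2), and take $B,\varepsilon,c$ as in (Y) with $|B|\ge3$. For $a\in B\setminus\{c\}$, the set $v_{ac}(\mathbb D)$ meets both $(\theta_{ac}-2\varepsilon,\theta_{ac})$ and $(\theta_{ac},\theta_{ac}+2\varepsilon)$. Lemma 3(ii) and (2) give $|w(c)-w(a)-\theta_{ac}|<2\varepsilon$. Hence, for $a,b\in B$, any two solutions of (2) give values of $w(b)-w(a)$ within $8\varepsilon$ of each other. Since $B$ and $\varepsilon$ are arbitrary, they differ by a constant.

For a fine pair, strict comparisons occur arbitrarily near the threshold on both sides. So (2) forces $w(b)-w(a)=\theta_{ab}$, and by Lemma 3(ii) a higher score implies a strictly higher rank.

Under A3′ every comparison is stable. Indeed, if $a\succsim_J b$ and $b\succ_{J+N}a$, then A3′ says that copies of $N$ overturn any ranking $a\succ_K b$. By Lemma 1(iii), $v_{ab}(N)<0$. Hence $w$ is admissible, and a higher score implies a strictly higher rank for every pair.

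Finally, suppose that all pairs are fine. By (5), any representation of a pair agrees with $w$ up to a constant. So $(v,w)$ is a representation if and only if A6(2) holds. This amounts to requiring $v_{ab}(I)>\theta_{ab}$ whenever $a\succ_I b$, which is the continuity condition of Section 3.1. □

### 4.5 Counter-Examples

The first three examples share a construction. Take a diversified $v$ and numbers $t_{ij}$ for $i<j$. Define reflexive relations by

$$i\succsim_I j\iff v_{ij}(I)\ge t_{ij},\qquad j\succsim_I i\iff v_{ij}(I)\le t_{ij}.$$

Each pair has a representation, so completeness, A2 and A3′ hold. A4 follows from (D), by adding many copies of a suitable database. Only transitivity needs checking, and it holds if every triple has a representation.

**Example 1: A6(2) does not suffice in Theorem 2(i).** Take three theories and six observations, with $(v_{12}(x),v_{23}(x))$ equal to $\pm(1,1)$, $\pm(\sqrt2,\sqrt2)$ and $\pm(1,0)$. All pairs are fine, and $v_{12}(I)-v_{23}(I)$ is always an integer. Put $t_{12}=1/2$, $t_{23}=0$ and $t_{13}=3/4$.

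A cycle $1\succsim_I2\succsim_I3\succsim_I1$ would place $v_{12}(I)-v_{23}(I)$ in $[1/4,3/4]$. The opposite cycle would give $3/4\le v_{13}(I)\le1/2$. So A1 holds. By (5), a representation would require $t_{13}=t_{12}+t_{23}$, which is false. □

For the next two examples let $\mathbb A=\{1,\dots,n\}$ with $n\ge4$. Call $\{i,i+1\}$ and $\{1,n\}$ *sides*, and the other pairs *chords*. Given a vector $w^0$ and $\delta>0$, put $t_{ij}=w^0(j)-w^0(i)$, except that $t_{1n}=w^0(n)-w^0(1)+\delta$. Suppose that

$$[t_{ij},t_{ij}+\delta]\cap G_{ij}=\varnothing\quad\text{for every chord.}\tag{8}$$

Then every proper subset of $\mathbb A$ has a representation. To see this, delete a theory $r$, and use $w^0(i)$ for $i<r$ and $w^0(i)+\delta$ for $i>r$. Each remaining side gets its prescribed threshold. Each chord gets $t_{ij}$ or $t_{ij}+\delta$, and by (8) these define the same rankings. Thus A1–A4 and A6($n-1$) hold.

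**Example 2: A6(4) does not suffice in Theorem 2(ii) or (iii).** Let $n=5$ and $s_k=1+k\sqrt2$. Take six observations, and let row $i$ of $v$ be $(z_i,-z_i)$, where

$$z_1=(0,0,0),\quad z_2=(s_1,s_2,0),\quad z_3=\sqrt2\,(1,2,3),\quad z_4=(s_1,0,0),\quad z_5=(s_1,s_2,s_3).$$

The points $z_1,z_2,z_4,z_5$ are affinely independent. With $r_k=k\sqrt2/s_k$,

$$z_3=(1-r_1)z_1+(r_1-r_2)z_4+(r_2-r_3)z_2+r_3z_5,$$

and no coefficient vanishes. So any four of the points are affinely independent, and $v$ is diversified.

The differences along the chords are multiples of $(1,2,3)$, $(1,1,1)$ and the three unit vectors. Hence the chords are coarse. The difference along each side has two coordinates with an irrational ratio, so the sides are fine.

Choose $w^0$ with $t_{ij}\notin G_{ij}$ for every chord, and then $\delta$ small enough for (8). By (5), a representation would match $t_{ij}$ on all five sides. This would force $\delta=0$. □

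**Example 3: No bound exists when all pairs are coarse.** Let $n\ge4$, and assign distinct primes $p_{ij}>2n$ to the chords. The lattice

$$\Lambda=\{y\in\mathbb Z^n:y_i\equiv y_j\pmod{p_{ij}}\text{ for every chord}\}$$

has rank $n$. Let the columns of $v$ be the vectors of a basis of $\Lambda$ and their negatives. Then $v$ is integer-valued and diversified, and $G_{ij}\subset p_{ij}\mathbb Z$ for every chord.

For a side $\{i,j\}$, some $y\in\Lambda$ has $y_i=1$ and $y_j=0$. Its other coordinates can be chosen one at a time by the Chinese remainder theorem. Hence $G_{ij}=\mathbb Z$ for every side.

Put $w^0(i)=i$ and $\delta=n+1$. For a chord, $0<t_{ij}<t_{ij}+\delta<p_{ij}$, so (8) holds. Any $w$ satisfying (2) has $|w(j)-w(i)-t_{ij}|\le1$ on each side. Summing around the cycle gives $\delta\le n$, a contradiction. So even (2) fails. This completes the proof of Theorem 2.

The example also shows that boundedness cannot be omitted from Theorem 3(a). Its rows have the form $(z_i,-z_i)$ with $z_i\in\mathbb Z^n$. Fix an integer $p>2n$. Add theories $c=n+1,n+2,\dots$ with rows of the same form, choosing $z_c\in z_1+p\mathbb Z^n$ outside the affine span of any three earlier points. Put $w^0(c)=2$, and use the differences of $w^0$ as the thresholds of all new pairs.

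A new triple other than $\{1,n,c\}$ is represented by $w^0$. The triple $\{1,n,c\}$ is represented by adding $\delta$ to $w^0(n)$ and $w^0(c)$, because $[1,1+\delta]$ misses $p\mathbb Z$. So A1–A4 hold with $\mathbb X$ finite and $\mathbb A$ infinite, while (2) still fails. □

**Example 4: The cardinality assumption in Theorem 1(ii) cannot be dropped.** Let $\mathbb A=\mathbb R^2$, and let $\mathbb X$ be the set of open rectangles with rational corners. Put $v(a,x)=1$ if $a\in x$, and $v(a,x)=0$ otherwise. Rank theories by $\sum_xI(x)v(a,x)$, breaking ties by the lexicographic order of $\mathbb R^2$.

These are weak orders, and each pair has a representation, so A1–A3 hold. A4 holds because each of finitely many points can be isolated by a rectangle. For each $b$, let $w_b(a)=1/2$ if $a$ is lexicographically above $b$, and $w_b(a)=0$ otherwise. This vector is admissible and strict at $b$, so A6 holds by Lemma 4. But the ranking at the empty database is the lexicographic order, which has no real representation (Debreu, 1954). □
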